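# CONTROL OF LONG-TERM ROLLOUT ERROR VIA FOURTH JACOBIAN MOMENTS UNDER TIME-VARYING DOSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-term dose-response estimators often predict unobserved surrogates by rolling a generator forward over a window of $\delta$ past values. The error stays bounded if the window Jacobian has norm at most $\gamma/\sqrt\delta$, with $\gamma<1$, at every step. Training, however, penalizes only a time average. We ask whether an average can replace the pointwise condition without lowering the threshold. We prove that the fourth moment can, for every window length, every surrogate dimension and every ordering of the Jacobians. The second moment fails for all $\delta\ge2$, and every moment below $2.527$ fails for long windows. Consequently, squaring the usual hinge penalty gives a stability certificate with an optimal threshold. The proof compares the error profiles of consecutive windows through the sharp Hardy–Littlewood–Sobolev inequality on the circle. It also gives the cyclic inequality $\sum_{i=1}^n\big(x_i/(x_{i+1}+\dots+x_{i+\delta})\big)^2\ge n/\delta^2$ for all $n$ and $\delta$. To our knowledge, no positive power was previously known to give such a sharp inequality for all $n$ when $\delta\ge3$.

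## 1 INTRODUCTION

Predicting a long-term outcome under a dose path usually requires predicting the intermediate surrogates first. Each prediction becomes an input to the next, so small one-step errors can grow exponentially (Janner et al., 2019).

The Window-based Sequential Causal Framework (WSCF) of Anonymous (2026) addresses this by Jacobian Spectral Regularization (JSR). Its guarantee assumes that the gain $\kappa_t=\sqrt\delta\,\|J_t\|_2$ of the window Jacobian satisfies $\kappa_t\le\gamma<1$ at every visit. Its objective contains the time average of the hinge $(\|J_t\|_F^2-\gamma^2/\delta)_+$. Under a time-varying dose, a fitted generator may be expansive at some visits and contractive at others. This raises our question: **does some time average of the gain certify a stable rollout at the same threshold, whatever the window length?**

For $\delta=1$ the gains multiply, and any moment works by the AM–GM inequality. For $\delta\ge2$ an error can skip a contractive visit, because it remains in the window. A suitably timed dose can then pass the error from one expansive visit to the next. Longer windows allow more such patterns, and it is not clear that one finite moment controls all of them.

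Our contributions are as follows:

- We prove that the squared error is amplified over any whole number of windows by at most $e^3\exp\big(\frac1{\delta+1}\sum_t(\kappa_t^4-1)\big)$. Both the threshold $1$ and the coefficient $1/(\delta+1)$ are exact (Theorem 1).
- We derive a rollout bound that is uniform in the depth and requires no pointwise contraction (Theorem 2).
- We show that four is the least even exponent with this property for every $\delta\ge2$ (Theorem 3), and we find the exact stability threshold for the squared hinge (Corollary 2).
- We extend Daykin's cyclic inequality from two terms in the denominator to any number of terms (Corollary 1).

## 2 RELATED WORK

Rollout stability is commonly obtained from Lipschitz bounds. For one-step recursions, contraction on average suffices (Diaconis & Freedman, 1999). For models with memory, Doukhan & Wintenberger (2008) assume summable Lipschitz coefficients with independent innovations. Recent work on neural emulators penalizes Jacobian-driven error amplification, including transient amplification (Pervez & Locatello, 2026; Ainslie et al., 2026). We allow the gains to form an arbitrary sequence, as they may under a prescribed dose path.

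The closest results concern cyclic sums. For a positive periodic sequence, put $b_i=\delta x_i/(x_{i+1}+\dots+x_{i+\delta})$. Shapiro's conjecture that $b_i$ has mean at least $1$ when $\delta=2$ is false, and Drinfeld (1971) found the infimum $0.9891\ldots$. Sadov (2016) showed that the infimum lies in $[\log 2,1)$ for every $\delta\ge2$. Sheremet (2026) proved that $\log2$ is sharp over all $\delta$ and studied the local stability of the constant sequence.

Less is known about powers of $b_i$. For $\delta=2$, Daykin (1971) proved that $b_i^2$ has mean at least $1$. Sadov (2022, Remark 3.4) defines $\nu_\delta$, which amounts to the reciprocal of the least power with this property. He records that $\nu_\delta$ is unknown, that $\nu_\delta\ge0$, and that Diananda proved $\nu_2\ge(\sqrt5-1)/2$. For general $\delta$, the bound $\log 2$ gives a mean square of at least $(\log2)^2\approx0.48$. We obtain the sharp value $1$, so that $\nu_\delta\ge1/2$ for all $\delta$.

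## 3 PRELIMINARY

Let $S_t\in\mathbb R^m$ be the surrogate and $A_t$ the dose. Let $g_t:\mathbb R^{\delta m}\to\mathbb R^m$ be the fitted generator at visit $t$, with its dose and covariate inputs fixed along the path of interest. A bar denotes a stacked window. The rollout is $\hat S_t=g_t(\bar{\hat S}_{(t-\delta):(t-1)})$, and its errors are

$$\Delta_t=\hat S_t-S_t,\qquad e_t=\|\Delta_t\|_2,\qquad \bar e_t=\Big(\frac1\delta\sum_{j=0}^{\delta-1}e_{t-j}^2\Big)^{1/2}.$$

**Assumption 1 (Bounded one-step error).** *We have $\hat S_t=S_t$ for $t\le0$. For $t\ge1$, the residual $\epsilon_t=g_t(\bar S_{(t-\delta):(t-1)})-S_t$ satisfies $\|\epsilon_t\|_2\le C_\epsilon$.*

**Assumption 2 (Regularity).** *Each $g_t$ is continuously differentiable.*

Let $J_t$ be the average of $\nabla g_t$ over the segment joining the true and generated windows. This is the segment on which WSCF imposes its pointwise condition. Then

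$$\Delta_t=J_t\,\bar\Delta_{(t-\delta):(t-1)}+\epsilon_t,\qquad \kappa_t:=\sqrt\delta\,\|J_t\|_2. \tag{1}$$

**Definition 1.** *An exponent $\alpha>0$ certifies the window length $\delta$ if every rollout satisfying A1–2, with periodic gains and with the mean of $\kappa_t^\alpha$ below $1$, has bounded error. Let $\alpha_\delta$ be the infimum of such exponents.*

By the power-mean inequality, if $\alpha$ certifies then so does every larger exponent. Periodicity makes our negative results stronger and is not needed for the positive ones.

## 4 METHODOLOGY

Without residuals, Eq. 1 implies that $x_t=e_t^2$ and $b_t=\kappa_t^2$ satisfy

$$x_t\le\frac{b_t}{\delta}\,(x_{t-1}+\dots+x_{t-\delta}). \tag{2}$$

We first bound the growth in Eq. 2, then restore the residuals, and finally show that lower moments fail. Proofs are in the Appendix.

### 4.1 Amplification Across Windows

A positive window $(x_1,\dots,x_\delta)$ has a mean $d$ and a *profile* $p_j=x_j/(\delta d)$, which is a probability vector. Define

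$$\ell(p)=\sum_j\frac{2j-\delta-1}{\delta}\,p_j,\qquad V(p)=\Big(\frac1\delta\sum_j(\delta p_j)^{4/3}\Big)^{3/2}-1,\qquad Q(p)=\delta\sum_jp_j^2,$$

$$W(p)=\log\big(1+1.7\,V(p)\big)+\frac1\delta\log Q(p).$$

Here $|\ell|\le1$, $V\ge0$ and $Q\ge1$. Thus $W\ge0$, and $W$ measures how uneven the profile is. For an old profile $p$ and a new profile $q$, define $\Omega(p,q)$ by

$$2\sum_{j\le i}p_iq_j=\frac{\delta+1}{\delta}+\ell(p)-\ell(q)+\Omega(p,q). \tag{3}$$

The condition $j\le i$ says that old position $i$ is still in the window when new position $j$ is generated.

**Lemma 1 (One-window growth).** *Suppose Eq. 2 holds with equality, with positive $x_t$ and $b_t$. Let two consecutive windows have means $d',d$ and profiles $p,q$. Let $\beta$ be the root mean square of $b_t$ over the second window. If $\beta\le7/4$, then*

$$\log\frac d{d'}\le\frac{\delta}{\delta+1}\Big[\beta^2-1+\ell(p)-\ell(q)+\Omega(p,q)-W(q)\Big].$$

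The terms in $\ell$ telescope over successive windows, but $\Omega$ does not. As with nontransitive dice (Usiskin, 1964), each profile in a cycle can tend to come earlier than the one before it. This is how an oscillating dose sustains an error. The next lemma shows that the gain $\Omega$ never exceeds the cost of the uneven profiles that produce it.

**Lemma 2 (Timing bound).** *For all probability vectors $p,q$ on $\{1,\dots,\delta\}$,*

$$\Omega(p,q)\le\min\Big\{1,\ \frac{W(p)+W(q)}2\Big\}.$$

**Theorem 1 (Fourth-moment amplification bound).** *Let $x_t\ge0$ for $t>-\delta$, let $b_t\ge0$, and suppose Eq. 2 holds for $t\ge1$. Put $D_t=x_t+\dots+x_{t-\delta+1}$. Then for every integer $N\ge0$,*

$$D_{N\delta}\le e^3\exp\Big(\frac1{\delta+1}\sum_{t=1}^{N\delta}(b_t^2-1)\Big)D_0 .$$

The sequence $x_t=e^{\lambda t}$ satisfies Eq. 2 with equality for a constant $b$ with $b^2-1=(\delta+1)\lambda+O(\lambda^2)$. Taking $\lambda=0$ shows that the threshold cannot be raised. Taking small $\lambda$ of both signs shows that no other coefficient can replace $1/(\delta+1)$.

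**Corollary 1 (Cyclic inequality).** *For all $n,\delta\ge1$ and positive $x_1,\dots,x_n$, with indices modulo $n$,*

$$\sum_{i=1}^n\Big(\frac{x_i}{x_{i+1}+\dots+x_{i+\delta}}\Big)^2\ge\frac n{\delta^2}.$$

*Constant sequences give equality.*

### 4.2 Rollout Error

For $u\le t$, write $\Gamma_{u,t}=\frac1{2(\delta+1)}\sum_{r=u+1}^t(\kappa_r^4-1)$.

**Theorem 2 (Rollout error under average contraction).** *Under A1–2, for every $t\ge1$,*

$$\bar e_t\le18\,C_\epsilon\sum_{j=1}^{\lceil t/\delta\rceil}\exp\Gamma_{(t-j\delta)_+,\,t}. \tag{4}$$

*In particular:*

*(i) Suppose that $\sum_{r=u+1}^t\kappa_r^4\le\gamma^4(t-u)+(\delta+1)B$ for all $0\le u<t$, where $0\le\gamma<1$ and $B\ge0$. Then $\bar e_t\le90\,e^{B/2}C_\epsilon/(1-\gamma^4)$.*

*(ii) If the gains are dominated by a stationary ergodic sequence with fourth moment below $1$, then $\bar e_t$ is bounded in probability, uniformly in $t$.*

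The allowance $B$ permits bursts of expansion. Individual gains of order $\delta^{1/4}$ are compatible with fixed $B$ and $\gamma$.

An $L_h$-Lipschitz outcome head on the last $\delta+1$ surrogates, with one-step error $C_{\epsilon,Y}$, has error at most $L_h\sqrt{\delta(\bar e_t^2+\bar e_{t-1}^2)}+C_{\epsilon,Y}$. Part (i) therefore recovers the order $\sqrt{\delta}/(1-\gamma)$ of Anonymous (2026, Theorem 5) under an average condition.

### 4.3 Failure of Lower Moments

Let $\phi_\delta(\theta)=\frac1\delta\sum_{j=1}^\delta e^{-ij\theta}$.

**Theorem 3 (Critical exponent).** *The exponent $4$ certifies every $\delta$, and the exponent $2$ certifies no $\delta\ge2$. Moreover,*

$$2\sup_{0<\theta<\pi}\frac{1-|\phi_\delta(\theta)|^2}{|1-\phi_\delta(\theta)|^2}\le\alpha_\delta\le4,\qquad\liminf_{\delta\to\infty}\alpha_\delta>2.527 .$$

The counterexamples use a scalar generator that is affine in the window and driven by a periodic dose. For $\delta\ge3$, the dose oscillation can be arbitrarily small.

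## 5 TRAINING OBJECTIVE

Suppose $\|J_t\|_F$ is periodic. For $a\in\{1,2\}$, let $\mathcal H_a$ be the mean of $(\|J_t\|_F^2-\gamma^2/\delta)_+^a$ over a period. The JSR penalty has $a=1$. For a constant norm above the hinge, both $\gamma^2+\delta\mathcal H_1$ and $\gamma^2+\delta\sqrt{\mathcal H_2}$ equal $\delta\|J_t\|_F^2$. Only the second remains a valid certificate at the threshold $1$ when the norm varies.

**Corollary 2 (Squared hinge).** *Fix $0\le\gamma<1$ and assume A1–2.*

*(i) For every $\delta$, if $\gamma^2+\delta\sqrt{\mathcal H_2}<1$, the rollout error is bounded. At equality it can be unbounded.*

*(ii) For every $\delta\ge3$, there is a rollout with $\gamma^2+\delta\mathcal H_1<1$ whose error grows exponentially.*

The squared hinge is convex in the Jacobian. By Jensen's inequality, it is enough to control its expectation at a uniformly random point between the true and generated windows.

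## 6 WORKED EXAMPLE

Take $\delta=10$ and a dose of period nine, $A=(1,1,0,0,0,0,0,0,0)$. A period slightly shorter than the window is also the device used by Sheremet (2026). Use the generator of Eq. 6 in the Appendix with $\varrho=1.03$.

The two nonzero values of $\kappa_t^2$ in a period are $5\varrho^2$ and $10\varrho^2/3$. The mean squared gain is therefore $25\varrho^2/27<0.983$. Nevertheless, by Lemma 3 below, the error at dosed visits is at least $C_\epsilon\,1.03^{\lfloor(t-1)/10\rfloor}$. The mean fourth power of the gain is $325\varrho^4/81>4$, so our certificate rejects this generator.

## 7 CONCLUSION

The pointwise Jacobian condition for windowed rollouts can be replaced by a fourth-moment average at the same threshold, for every window length. No smaller even moment has this property. We have not determined the critical real exponent, which lies between $2.527$ and $4$ for long windows. As in the pointwise theory, the guarantee concerns Jacobians between the true and generated windows. The results are theoretical, and we have not tested the squared hinge in training.

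## A PROOFS OF THEORETICAL RESULTS

Throughout, $\langle\cdot\rangle$ denotes the average over $j=1,\dots,\delta$, and $w=\delta/(\delta+1)$.

### A.1 The Window Layer

*Proof of Lemma 1.* Write $x'_j$ for the old window and $x_j=b_js_j$ for the new one, where

$$s_j=\frac1\delta\Big(\sum_{i\ge j}x_i'+\sum_{i<j}x_i\Big).$$

Abbreviate $V=V(q)$ and $Q=Q(q)$.

**Step 1 (Hölder).** Since $x^{4/3}=b^{2/3}(xs)^{2/3}$, Hölder's inequality with exponents $3$ and $3/2$ gives

$$d^2(1+V)=\langle x^{4/3}\rangle^{3/2}\le\beta\,\langle xs\rangle=\beta\Big[dd'\sum_{j\le i}p_iq_j+\frac{d^2}2\Big(1-\frac Q\delta\Big)\Big].$$

Rearrange, multiply by $w$, and use Eq. 3 and $w/\delta=1-w$. This gives

$$\frac d{d'}\Big[w\Big(\frac{2-\beta}\beta+\frac{2V}\beta\Big)+(1-w)Q\Big]\le1+w\big[\ell(p)-\ell(q)+\Omega(p,q)\big]. \tag{5}$$

**Step 2 (two scalar bounds).** First, $\beta e^{1-\beta^2}\le\sqrt{e/2}<2/1.7$, so $2/\beta\ge1.7\,e^{1-\beta^2}$.

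Second, the function $\chi(\beta)=\beta^2-1+\log\frac{2-\beta}\beta$ has

$$\chi'(\beta)=\frac{2(\beta-1)(1+\beta-\beta^2)}{\beta(2-\beta)}.$$

It decreases to $\chi(1)=0$, increases until $(1+\sqrt5)/2$, and then decreases. Since $\chi(7/4)=33/16-\log7>0$, we have $\chi\ge0$ on $(0,7/4]$. Together, the two bounds give

$$\frac{2-\beta}\beta+\frac{2V}\beta\ge e^{1-\beta^2}(1+1.7V).$$

**Step 3 (assembly).** By the weighted AM–GM inequality, the bracket on the left of Eq. 5 is at least

$$\big[e^{1-\beta^2}(1+1.7V)\big]^wQ^{1-w}=\exp\big(w[1-\beta^2+W(q)]\big).$$

Apply $1+z\le e^z$ to the right side of Eq. 5 and take logarithms. □

The next proof uses the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983), in its spectral form on the circle (see Beckner, 1993). For $f\in L^{4/3}(\mathbb R/\mathbb Z)$,

$$\sum_{n\in\mathbb Z}\mu_{|n|}\,|\hat f(n)|^2\le\|f\|_{4/3}^2,\qquad\mu_n=\prod_{j=0}^{n-1}\frac{4j+1}{4j+3}. \tag{HLS}$$

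The $\mu_{|n|}$ are the Fourier coefficients of $|\sin\pi z|^{-1/2}$, normalized so that $\mu_0=1$. We have $\mu_1=1/3$, and $n\mu_n$ increases because $(n+1)(4n+1)>n(4n+3)$. Hence $1/n\le3\mu_n$ for all $n\ge1$.

*Proof of Lemma 2.* Put $\xi_i=p_i-1/\delta$, $\zeta_j=q_j-1/\delta$ and $v=\sqrt{V(p)V(q)}$. Expanding Eq. 3 gives two expressions for $\Omega=\Omega(p,q)$:

$$\Omega=2\sum_{j\le i}\xi_i\zeta_j=\sum_{i,j}p_iq_j\Big(1-\frac{2r_{ij}+1}\delta\Big),$$

where $r_{ij}\in\{0,\dots,\delta-1\}$ is $i-j$ modulo $\delta$. The second expression shows that $\Omega\le1$.

**Step 1 (a total-variation bound).** Let $T(p)=\sum_i(\xi_i)_+$. The partial sums of $\zeta$ lie in an interval of length $T(q)$, and $\sum_i\xi_i=0$. Therefore $\Omega\le2T(p)T(q)$.

We claim that $T(p)^2\le\frac34V(p)$. This is a consequence of the convexity inequality of Ricard & Xu (2016), and we give a direct proof. Let $E=\{i:\xi_i>0\}$, $a=|E|/\delta$ and $z=1-2a$, and put $\sigma=a(1-a)=(1-z^2)/4$. For $c\ge0$, the function $y=1+c(\mathbf 1_E-a)$ satisfies

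$$\begin{aligned}\langle y^4\rangle&=1+6\sigma c^2+4\sigma zc^3+\sigma(1-3\sigma)c^4\\&\le1+\tfrac32c^2+\big(|z|c^3-\tfrac32z^2c^2\big)+\tfrac1{12}c^4\\&\le1+\tfrac32c^2+\tfrac14c^4\le\big(1+\tfrac34c^2\big)^2 .\end{aligned}$$

Hölder's inequality now gives

$$(1+cT(p))^2=\langle\delta p\cdot y\rangle^2\le(1+V(p))\big(1+\tfrac34c^2\big).$$

Taking $c=\frac43T(p)$ proves the claim. It follows that $\Omega\le\frac32v$.

**Step 2 (a Fourier bound).** On $\mathbb R/\mathbb Z$, let $f_p=\delta p_i$ on $[\frac{i-1}\delta,\frac i\delta)$. Let $f_q=\delta q_j$ on the shifted cell $[\frac{j-2}\delta,\frac{j-1}\delta)$. With $\{\cdot\}$ denoting the fractional part, set

$$I=\iint\big(1-2\{z-z'\}\big)f_p(z)f_q(z')\,dz\,dz'.$$

Over the pair of cells $(i,j)$, the kernel has mean $1-(2r_{ij}+2)/\delta$ if $r_{ij}\le\delta-2$. It has mean $0$ if $r_{ij}=\delta-1$. Comparing with the second expression for $\Omega$, and reading indices cyclically, we obtain

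$$\Omega=I+\frac\tau\delta,\qquad\tau=1-\delta\sum_ip_iq_{i+1}=-\delta\sum_i\xi_i\zeta_{i+1}.$$

The kernel has mean zero and Fourier coefficients $1/(\pi in)$ for $n\ne0$. Also $\hat f_p(0)=1$ and $\|f_p\|_{4/3}^2=1+V(p)$, and likewise for $q$. By Cauchy–Schwarz and (HLS),

$$I\le\frac3\pi\sum_{n\ne0}\mu_{|n|}\,|\hat f_p(n)|\,|\hat f_q(n)|\le\frac3\pi v .$$

**Step 3 (the discrete correction).** Clearly $\tau\le1$. Two applications of Cauchy–Schwarz give

$$1+\tau\le1+\sqrt{(Q(p)-1)(Q(q)-1)}\le\sqrt{Q(p)Q(q)} .$$

Hence $\frac12\log(Q(p)Q(q))\ge\tau\log2$. For $0\le\tau\le1$ this uses the concavity of $\log(1+\tau)$, and for $\tau<0$ it follows from $Q\ge1$. Therefore

$$X:=\Omega-\frac{\log(Q(p)Q(q))}{2\delta}\le\Omega-\frac{\tau\log2}\delta=(1-\log2)\,\Omega+(\log2)\,I .$$

Since also $X\le\Omega\le1$, Steps 1 and 2 give

$$X\le F(v):=\min\Big\{1,\ (1-\log2)\min\big(1,\tfrac32v\big)+\tfrac{3\log2}{\pi}\,v\Big\}.$$

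**Step 4 (assembly).** The function $F$ is linear on $[0,2/3]$ and on $[2/3,\pi/3]$, and it equals $1$ afterwards. At the breakpoints,

$$F(0)=0,\qquad F(2/3)<0.749<\log\tfrac{32}{15},\qquad F(\pi/3)=1<\log\big(1+\tfrac{1.7\pi}3\big).$$

The function $\log(1+1.7v)$ is concave and increasing, and it equals $\log\frac{32}{15}$ at $v=2/3$. It therefore dominates $F$ on $[0,\infty)$. Finally, Cauchy–Schwarz gives $(1+1.7v)^2\le(1+1.7V(p))(1+1.7V(q))$. Substituting these bounds into the definition of $X$ yields $\Omega\le(W(p)+W(q))/2$. □

### A.2 The Amplification Layer

*Proof of Theorem 1.* For $\delta=1$, use $b\le e^{(b^2-1)/2}$. Now let $\delta\ge2$ and $N\ge1$. By comparison we may assume equality in Eq. 2. By continuity we may assume that the initial window and all $b_t$ are positive. Divide $1,\dots,N\delta$ into $N$ consecutive windows.

**Step 1 (windows with large gain).** In the notation of the proof of Lemma 1, put $R_j=\sum_{i\ge j}x_i'$. Solving the recursion within one window gives

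$$x_j=\frac{b_j}\delta\Big[R_j+\sum_{i<j}\frac{b_i}\delta R_i\prod_{i<r<j}\Big(1+\frac{b_r}\delta\Big)\Big].$$

Suppose that $\beta>\beta_0:=7/4$, and multiply every $b_j$ in this window by $\beta_0/\beta$. Because $\langle b\rangle\le\beta$, each product above shrinks by a factor of at most $e^{\beta-\beta_0}$. Each $x_j$ therefore shrinks by a factor of at most

$$(\beta/\beta_0)^2e^{\beta-\beta_0}\le e^{\frac{15}7(\beta-\beta_0)}\le e^{w(\beta^2-\beta_0^2)}.$$

The last inequality holds because $w(\beta+\beta_0)\ge\frac23\cdot\frac72>\frac{15}7$.

By linearity and positivity, $D_{N\delta}$ shrinks by at most the same factor. The claimed bound shrinks by exactly $e^{w(\beta^2-\beta_0^2)}$. It thus suffices to treat the case in which $\beta\le7/4$ in every window.

**Step 2 (telescoping).** Let $p^0,\dots,p^N$ be the successive profiles, and put $W_n=W(p^n)$. In Lemma 2, use the first bound for $n=1$ and the second for $n\ge2$. This gives

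$$\sum_{n=1}^N\big[\Omega(p^{n-1},p^n)-W_n\big]\le1-\tfrac12W_1-\tfrac12W_N\le1 .$$

Also $\ell(p^0)-\ell(p^N)\le2$. Summing Lemma 1 over the windows yields

$$\log\frac{D_{N\delta}}{D_0}\le w\sum_{n=1}^N(\beta_n^2-1)+3=\frac1{\delta+1}\sum_{t=1}^{N\delta}(b_t^2-1)+3 .\qquad\square$$

*Proof of Corollary 1.* Reverse the sequence, extend it periodically, and define $b_t$ by equality in Eq. 2. If $N$ is a multiple of $n$, then $D_{N\delta}=D_0$. Letting $N\to\infty$ along such multiples in Theorem 1 shows that $b_t^2$ has mean at least $1$. □

### A.3 The Rollout Layer

*Proof of Theorem 2.* Fix $t$, hold the matrices $J_r$ fixed, and put $b_r=\kappa_r^2$ and $u_j=(t-j\delta)_+$. Eq. 1 is then linear. Up to time $t$ we can write $\Delta=\sum_{j=1}^{\lceil t/\delta\rceil}\Delta^{(j)}$, where $\Delta^{(j)}$ is driven only by the residuals at times in $(u_j,u_{j-1}]$.

Fix $j$ and let $D_r=\sum_{i=0}^{\delta-1}\|\Delta^{(j)}_{r-i}\|_2^2$, so that $D_{u_j}=0$. For $u_j<r\le u_{j-1}$,

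$$D_r\le(1+2b_r/\delta)D_{r-1}+2C_\epsilon^2 .$$

The first of these multipliers acts on zero, so at most $\delta-1$ of them matter. Using $2b/\delta\le b^2/(\delta+1)+(\delta+1)/\delta^2$, we obtain

$$D_{u_{j-1}}\le2\delta C_\epsilon^2\exp\Big(1+\sum_{r=u_j+1}^{u_{j-1}}\frac{b_r^2}{\delta+1}\Big)\le2\delta C_\epsilon^2\exp\big(2+2\Gamma_{u_j,u_{j-1}}\big).$$

After time $u_{j-1}$, the squared norms satisfy Eq. 2. Applying Theorem 1 to the remaining $j-1$ windows gives

$$D_t\le2e^5\,\delta C_\epsilon^2\exp(2\Gamma_{u_j,t}).$$

Since $\sqrt{2e^5}<18$, the triangle inequality gives Eq. 4.

For (i), a term of Eq. 4 with $j\delta\le t$ is at most $\exp\big(B/2-j(1-\gamma^4)/4\big)$, because $w\ge1/2$. There is at most one other term, and it is at most $e^{B/2}$. The sum is therefore at most $e^{B/2}\big(1+4/(1-\gamma^4)\big)\le5e^{B/2}/(1-\gamma^4)$.

For (ii), replace the gains in Eq. 4 by the dominating sequence, and extend that sequence to negative times. By stationarity, the right side of Eq. 4 is stochastically dominated by $18C_\epsilon\sum_{n\ge1}\exp\Gamma_{-n,0}$. This sum does not depend on $t$, and it is almost surely finite by the ergodic theorem. □

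### A.4 The Counterexamples

Let $(A_t)_{t\in\mathbb Z}$ be a nonnegative periodic dose with no $\delta$ consecutive zeros. Take $m=1$, $S_t\equiv0$, $C_\epsilon>0$, $\varrho\ge1$ and

$$g_t(s_{t-\delta},\dots,s_{t-1})=C_\epsilon+\varrho\,A_t\,\frac{\sum_{j=1}^\delta A_{t-j}\,s_{t-j}}{\sum_{j=1}^\delta A_{t-j}^2}. \tag{6}$$

**Lemma 3 (Realization).** *This rollout satisfies A1–2, and for $t\ge1$,*

$$\kappa_t^2=\varrho^2\,\frac{\delta A_t^2}{\sum_{j=1}^\delta A_{t-j}^2},\qquad e_t\ge\frac{C_\epsilon A_t}{\max_rA_r}\,\varrho^{\lfloor(t-1)/\delta\rfloor}.$$

*Proof.* The residual equals $C_\epsilon$, and the gain is read off from Eq. 6. All generated values are nonnegative, so $e_t=\hat S_t\ge C_\epsilon$. This proves the error bound for $t\le\delta$. For $t>\delta$, substitute the bounds for the previous $\delta$ values into Eq. 6. Each has exponent at least $\lfloor(t-1)/\delta\rfloor-1$, and Eq. 6 supplies one more factor $\varrho$. □

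*Proof of Theorem 3.* Periodic gains with fourth moment below $1$ satisfy the hypothesis of Theorem 2(i) for some $\gamma<1$ and $B$. Hence $4$ certifies.

Conversely, let $x$ be a positive periodic sequence, and put $b_t=\delta x_t/\sum_{j=1}^\delta x_{t-j}$. Suppose that $b_t^{\alpha/2}$ has mean below $1$. Lemma 3, with $A_t=\sqrt{x_t}$ and $\varrho$ slightly above $1$, then shows that $\alpha$ does not certify. For $\alpha=\delta=2$, such a sequence exists by Drinfeld (1971).

In general, take $x_t=1+\varepsilon\cos\theta t$, with $\theta\in(0,\pi)$ a rational multiple of $\pi$. Write $\phi=\phi_\delta(\theta)$, $c_t=\cos\theta t$ and $\tilde c_t=\operatorname{Re}(\phi e^{i\theta t})$. Then

$$\log b_t=\varepsilon(c_t-\tilde c_t)-\tfrac12\varepsilon^2(c_t^2-\tilde c_t^2)+O(\varepsilon^3).$$

The mean of $b_t^{\alpha/2}$ is therefore

$$1+\frac{\alpha\varepsilon^2}8\Big[\frac\alpha2\,|1-\phi|^2-\big(1-|\phi|^2\big)\Big]+O(\varepsilon^3).$$

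This is below $1$ for small $\varepsilon$ whenever $\alpha<2(1-|\phi|^2)/|1-\phi|^2$. Continuity in $\theta$ gives the stated lower bound on $\alpha_\delta$.

That bound exceeds $2$ as soon as $\operatorname{Re}\phi>|\phi|^2$ for some $\theta$. We have

$$\phi_\delta(\theta)=e^{-i(\delta+1)\theta/2}\,\frac{\sin(\delta\theta/2)}{\delta\sin(\theta/2)}.$$

For $\delta\ge3$ and $\theta=2\pi/\delta+\eta$, this gives $\operatorname{Re}\phi=\frac\eta2\cot\frac\pi\delta+O(\eta^2)$ and $|\phi|^2=O(\eta^2)$. A small $\eta>0$ therefore shows that $2$ does not certify.

Finally, take $\theta=\omega/\delta$ with $\omega=12\pi/5$. As $\delta\to\infty$, $\phi$ tends to $(1-e^{-i\omega})/(i\omega)$, and the corresponding lower bound tends to

$$2\,\frac{\omega^2-2+2\cos\omega}{\omega^2-2\omega\sin\omega+2-2\cos\omega}=2.5275\ldots\qquad\square$$

*Proof of Corollary 2.* (i) We have

$$\kappa_t^2\le\gamma^2+\delta\big(\|J_t\|_F^2-\gamma^2/\delta\big)_+ .$$

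The right side is periodic. By Minkowski's inequality, its root mean square is at most $\gamma^2+\delta\sqrt{\mathcal H_2}<1$. Theorem 2(i), with a suitable constant below $1$ in place of $\gamma$, shows that the error is bounded.

For the case of equality, take Eq. 6 with $A_t\equiv1$ and $\varrho=1$. Then $\gamma^2+\delta\sqrt{\mathcal H_2}=1$, and induction gives $e_t\ge C_\epsilon\lceil t/\delta\rceil$.

(ii) Use the cosine sequence above with $\alpha=2$. Choose $\varepsilon$ small enough that $b_t>\gamma^2$ for all $t$ and that $b_t$ has mean below $1$. Then choose $\varrho>1$ so that $\kappa_t^2=\varrho^2b_t$ still has mean below $1$. Since $m=1$, the Frobenius and spectral norms agree, and the hinge is active at every visit. Hence $\gamma^2+\delta\mathcal H_1$ equals the mean of $\kappa_t^2$, which is below $1$. The error grows exponentially by Lemma 3. □
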